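# Limits of Additive Noise Against Statistical Matching of Anonymized Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who knows the statistical profiles of $n$ users can match them to anonymized traces. Takbiri, Houmansadr, Goeckel and Pishro-Nik observed that Gaussian noise with a secret variance does not prevent this, and proposed regenerating the variance. We consider all data-independent additive noise of vanishing level, with any dependence over time and across users.

For i.i.d. data on a fixed alphabet, under a power or exponential-moment constraint, we find the privacy threshold of almost every profile up to constant factors. It is determined by the complex zeros of the user's generating polynomial. Vanishing Gaussian noise does not improve the threshold of anonymization alone, however it is regenerated, while a smoothed compound Poisson noise with secret rates is optimal.

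For negatively correlated stationary two-state Markov chains under a power constraint, a parabola divides the profiles into two regions. In one, noise of vanishing power protects traces of every length. At almost every profile in the other, no such noise improves on anonymization alone. In the example of Takbiri et al., the change occurs at transition probability $3-2\sqrt2$.

## I. Introduction

Services that collect locations, meter readings or health measurements often store them under pseudonyms. A long trace reveals the distribution that generated it, however, and that distribution may identify its owner. Suppose that $n$ users have profiles with $d$ free parameters and that each trace has $m$ samples. Anonymization alone then protects the users until $m$ is about $n^{2/d}$ [1], [2].

Takbiri et al. [1] asked how much obfuscation adds. For binary i.i.d. data, they showed that flipping samples with a secret probability of order $n^{-1+\varepsilon}$ gives perfect privacy for every $m$. They also found two obstacles. Their mechanism fails on a two-state Markov chain [1, Example 1], and additive Gaussian noise with a secret variance fails even on i.i.d. data [1, Sec. VI-B]. They concluded that continuous noise is a poor choice, suggested regenerating the secret, and left the analysis open. They also asked for an obfuscation method suited to Markov data.

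This paper determines how far additive noise can go in these two settings. Later work on statistical matching treats dependent users [3], profiles learned from training traces [4], and pattern matching attacks [5]. To our knowledge, it gives no converse for general additive noise and no additive noise of vanishing power that protects arbitrarily long Markov traces.

We use several existing ideas. First, hiding a user among neighbors through overlapping uniform distributions comes from [1]. Second, signed Lévy measures come from the theory of quasi-infinitely divisible laws. Lindner, Pan and Sato [6] showed that a law on the integers has one exactly when its characteristic function has no zero. Third, zeros of transforms are an established tool for deconvolution with an unknown kernel [7], [8], although [8] needs noise with independent components. Finally, our Markov noise is a Poisson ensemble of loops [9], and the constant $3-2\sqrt2$ corresponds to Shearer's threshold for the hard-core model on a path [10], [11].

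Section II gives the framework, and Section III constructs the noise for i.i.d. data. Section IV proves the converses for both models. Section V constructs the noise for Markov data.

### A. Summary of the Results

Let $a=a_n\to0$ be the noise level. For each model we identify a quantity $N_n(p)$, the order of the number of users who can be confused with profile $p$. A single noise that ignores the profiles gives perfect privacy where $N_n(p)\to\infty$. Every admissible noise leaves no privacy where $N_n(p)\to0$. These statements exclude a null set of profiles, and the converse averages over users (Definition 2).

*I.i.d. data on $\{0,\dots,d\}$.* Suppose that the noise $S$ must satisfy $2E[\cosh(\lambda S)-1]/\lambda^2\le a$, which is read as $ES^2\le a$ when $\lambda=0$. Let $z_1,\dots,z_d$ be the zeros of $G_p(z)=\sum_xp(x)z^x$, and let $\tau_i=|\log|z_i||$. Then
$$N_n(p)=n\prod_{i=1}^d\left(\frac1{\sqrt m}+\frac{(am)^{\kappa_i}}m\right),\qquad \kappa_i=\min\{1,\tau_i/\lambda\},\tag{1}$$
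with $\kappa_i=1$ when $\lambda=0$.

For example, take Bernoulli$(p)$ data and $a=n^{-\gamma}$ with $0<\gamma<1$. Here $\tau=|\log\frac{1-p}p|$. If $\tau>\lambda$, traces of every length can be protected. If $0<\tau<\lambda$, the critical length is $n^{\max\{2,\,(1-\gamma\kappa)/(1-\kappa)\}}$.

*Stationary two-state Markov data.* Let $\alpha$ and $\beta$ be the probabilities of the transitions $1\to0$ and $0\to1$. Put $D=\alpha+\beta-1$, so that consecutive samples have correlation $-D$, and define
$$\mathcal U=\{(\alpha-\beta)^2>4|D|\},\qquad \mathcal V=\{(\alpha-\beta)^2<4D\}.$$
Under the constraint $ES^2\le a$, the relevant quantity is
$$N_n(p)=\begin{cases}n\,m^{-d/2},&p\in\mathcal V,\\ n\,(a+m^{-1/2})^d,&p\notin\mathcal V.\end{cases}\tag{2}$$
We prove the converse on the whole profile set and achievability on $\mathcal U\cup\mathcal V$. This settles almost all negatively correlated chains and some positively correlated ones.

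## II. Framework

We follow [1], except for the obfuscation model.

*Data Samples Model:* The profiles $\mathbf P=(P_1,\dots,P_n)$ are i.i.d. on a set $\mathcal R\subset\mathbb R^d$, with a density between two positive constants $f_{\min}$ and $f_{\max}$. Given $\mathbf P$, the traces $X_u=(X_u(1),\dots,X_u(m))$ are independent, where $m=m(n)$. We consider two models.

- In the i.i.d. model, $\mathcal R$ is the open simplex of distributions on $\{0,\dots,r-1\}$, and $d=r-1$ is fixed.
- In the Markov model, each trace is a stationary chain on $\{0,1\}$. Either the profile is $(\alpha,\beta)\in(0,1)^2$ and $d=2$, or $\beta=1$, the profile is $\alpha\in(0,1)$ and $d=1$. The second family is Example 1 of [1].

*Obfuscation Model:* User $u$ reports $Z_u(k)=X_u(k)+S_u(k)$. The real array $(S_u(k))$ is independent of the data given $\mathbf P$. Its joint law is otherwise arbitrary, so secret parameters and regeneration schedules are allowed. The noise has *$\psi$-level* $a$ if $E\psi(S_u(k))\le a$ for all $u$ and $k$. We use the costs
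$$\psi_*(s)=\min(s^2,1)\ \le\ \psi_0(s)=s^2\ \le\ \psi_\lambda(s)=\frac{2(\cosh\lambda s-1)}{\lambda^2}.$$
Throughout, $0<a=a_n\le1$ and $a_n\to0$. The noise is *blind* if the sequences $S_1,\dots,S_n$ are i.i.d. and independent of both the profiles and the data.

*Anonymization Model:* The release $\mathbf Y$ lists $Z_1,\dots,Z_n$ in an independent, uniformly random order.

*Adversary Model:* The adversary knows $\mathbf P$ and the law of the noise, and observes $\mathbf Y$.

**Definition 1.** User 1 has *perfect privacy at $p$* if, under the law conditioned on $P_1=p$,
$$\max_{k\le m}I(X_1(k);\mathbf Y\mid\mathbf P)\to0.$$

**Definition 2.** The users in a Borel set $\mathcal A\subset\mathcal R$ have *no privacy* if the adversary has estimators for which
$$\max_{k\le m}\frac1n\sum_{u=1}^nP\big(P_u\in\mathcal A,\ \widehat X_u(k)\ne X_u(k)\big)\to0.$$

*Discussion:* These are the notions of [1], made uniform in $k$. Definition 2 names a set of profiles because the threshold varies with the profile. It averages over users because the noise may treat them differently.

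*Notation:* The positive constants $c,C$ may depend on a fixed profile $p$ and on other fixed parameters. They never depend on $n$, $m$, $a$ or a competing profile $q$. We write $[y]=\lfloor y+1/2\rfloor$. Under any of the costs above,
$$[Z_u(k)]=X_u(k)+[S_u(k)],\qquad P([S_u(k)]\ne0)\le4a.\tag{3}$$

For blind noise, $\mathcal L_q$ denotes the law of $Z_u$ given $P_u=q$. In both models, for $q$ near $p$, the relative entropy between the laws of the unobfuscated traces is at most $Cm\|p-q\|^2$. Pinsker's inequality and data processing give
$$\mathrm{TV}(\mathcal L_p,\mathcal L_q)\le C\sqrt m\,\|p-q\|.\tag{4}$$

## III. Perfect Privacy Analysis: I.I.D. Case

Fix $\lambda\ge0$. With the notation of (1), put
$$\epsilon_i=(am)^{\kappa_i}/m,\qquad\delta_i=m^{-1/2}+\epsilon_i\le2.$$
Call $p$ *regular* if its zeros are simple and no $\tau_i$ equals $0$ or $\lambda$. Almost every profile is regular. Indeed, the discriminant vanishes on a null set, and off that set the zeros are smooth local coordinates.

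For regular $p$, define $\rho(q)=\max_i|G_q(z_i)|/\delta_i$. The values $G_q(z_i)$ form $d$ real coordinates, one for each real zero and two for each conjugate pair. They are affine in $q$ and vanish at $p$. They also determine $q$, since $G_q(1)=1$ and $\deg G_q\le d$. Hence
$$\mathrm{vol}\{q\in\mathbb R^d:\rho(q)\le t\}=c\,t^d\prod_i\delta_i.\tag{5}$$

**Theorem 1.** In the i.i.d. model, for every $\lambda\ge0$, $m(n)$ and $a_n\to0$, there is a blind noise with a density and with $\psi_\lambda$-level $a_n$ that has the following property. User 1 has perfect privacy at every regular $p$ for which the quantity (1) tends to infinity.

**Intuition behind the Proof of Theorem 1:** Formally, the data are compound Poisson with some negative jump rates. Adding compound Poisson noise adds to these rates, so secret uniform rates can absorb a small change of profile. Moving $z_i$ changes the rate of jumps of size $j$ in proportion to $e^{-\tau_i|j|}$, while the budget allows secret rates of about $ae^{-\lambda|j|}$. If $\tau_i>\lambda$, the change can be absorbed at every $j$. Otherwise we absorb it only for jumps frequent enough to appear among $m$ samples.

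**Proof of Theorem 1:** We use the following lemma, which is proved in Appendix A.

**Lemma 1.** In either model, let the noise be blind with $\psi_*$-level $a_n\to0$. Suppose that, for every $\varepsilon>0$,
$$n\,\mathrm{vol}\{q\in\mathcal R:\mathrm{TV}(\mathcal L_p,\mathcal L_q)\le\varepsilon\}\to\infty.$$
Then user 1 has perfect privacy at $p$.

*Step 1: The noise.* If $\lambda=0$, set $w_j=c_0aj^{-4}$ for integers $j\ne0$. If $\lambda>0$, set $L=\lambda^{-1}\log\max(am,1)$ and
$$w_j=c_0\,a\,e^{-\lambda|j|}\left(j^{-4}+\big(1+\big|L-|j|\big|\big)^{-2}\right).$$
Each user draws independent secret rates $R_j\sim\mathrm{Uniform}[0,w_j]$ once, and uses the noise
$$S(k)=\sum_{j\ne0}jK_j(k)+\sqrt{c_0a}\,\Gamma(k).$$
Given the rates, the variables $K_j(k)\sim\mathrm{Poisson}(R_j)$ and $\Gamma(k)\sim N(0,1)$ are all independent.

For $\lambda>0$,
$$Ee^{\pm\lambda S(k)}\le\exp\Big(\sum_jw_je^{\lambda|j|}+\lambda^2c_0a/2\Big)\le e^{Cc_0a}.$$
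For $\lambda=0$, we have $ES(k)^2\le\sum_j j^2w_j+(\sum_j|j|w_j)^2+c_0a$. A small $c_0$ depending only on $\lambda$ therefore gives level $a$.

*Step 2: An intermediate profile.* Let $\theta>0$ be a small constant and let $\rho(q)\le\theta$. Then $\|q-p\|\le C\theta$, so $q\in\mathcal R$. We will prove
$$\mathrm{TV}(\mathcal L_p,\mathcal L_q)\le C\theta,\tag{6}$$
with $C$ independent of $\theta$. The theorem then follows from (5) and Lemma 1.

Label the zeros $z_i'$ of $G_q$ so that $z_i'$ is near $z_i$. This labeling respects conjugation. The identity $G_q(z_i)=q(d)\prod_l(z_i-z_l')$ gives $|z_i-z_i'|\le C\theta\delta_i$.

Let $I=\{i:\epsilon_i>m^{-1/2}\}$. Define $p^*$ by requiring that $G_{p^*}(1)=1$ and that $G_{p^*}$ have zeros $z_i$ for $i\in I$ and $z_i'$ for $i\notin I$. Its coefficients are real, and $\|p^*-p\|\le C\theta m^{-1/2}$. Thus $p^*\in\mathcal R$, and (4) gives $\mathrm{TV}(\mathcal L_p,\mathcal L_{p^*})\le C\theta$.

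It remains to compare $p^*$ with $q$. Their zeros differ only for $i\in I$, and for these $|z_i-z_i'|\le C\theta\epsilon_i$.

*Step 3: Signed jump rates.* Expand the logarithm of each linear factor of $G_q$. For $|z|=1$ this gives
$$G_q(z)=z^{\ell_0}\exp\sum_{j\ne0}\nu_j(q)(z^j-1),\tag{7}$$
where $\ell_0$ counts the zeros inside the unit circle and, for $j\ge1$,
$$\nu_j(q)=-\frac1j\sum_{|z_i'|>1}(z_i')^{-j},\qquad\nu_{-j}(q)=-\frac1j\sum_{|z_i'|<1}(z_i')^{j}.$$
The same expansion holds for $p^*$, with the same $\ell_0$.

Write $\nu_j(q)-\nu_j(p^*)=\sum_{i\in I}\Delta_{i,j}$, with one term for each zero. The inequality $|x^j-y^j|\le j|x-y|\max(|x|,|y|)^{j-1}$ gives
$$|\Delta_{i,j}|\le C\theta\epsilon_i\exp\big(-(\tau_i-C\theta\epsilon_i)|j|\big).$$

If $\tau_i>\lambda$, then $\epsilon_i=a$. For small $\theta$,
$$\sum_j\frac{|\Delta_{i,j}|}{w_j}\le C\theta\sum_jj^4e^{-(\tau_i-\lambda)|j|/2}\le C\theta.$$

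If $\tau_i<\lambda$, then $i\in I$ forces $am>1$. Hence $\epsilon_i=e^{\tau_iL}/m=ae^{-(\lambda-\tau_i)L}$, and in particular $\epsilon_iL\le C$. It follows that
$$\sum_{|j|\le L}\frac{|\Delta_{i,j}|}{w_j}\le C\theta\sum_{|j|\le L}(1+L-|j|)^2e^{-(\lambda-\tau_i)(L-|j|)}\le C\theta$$
and
$$\sum_{|j|>L}|\Delta_{i,j}|\le C\theta\epsilon_ie^{-\tau_iL}=C\theta/m.$$

Conjugate zeros fall in the same case. We can therefore write $\nu_j(q)-\nu_j(p^*)=\Delta_j'+\Delta_j''$ with real terms satisfying
$$\sum_j|\Delta_j'|/w_j\le C\theta,\qquad\sum_j|\Delta_j''|\le C\theta/m.\tag{8}$$

*Step 4: Coupling.* Shifting the uniform law on $[0,w_j]$ by $\Delta_j'$ moves it by at most $|\Delta_j'|/w_j$ in total variation. By (8), we can couple the rates $R$ of a user with profile $p^*$ and the rates $R'$ of a user with profile $q$ so that $R_j'=R_j-\Delta_j'$ for all $j$, except with probability $C\theta$.

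Condition on rates for which this holds, and omit the Gaussian term. Both traces are then i.i.d. By (7), their one-sample generating functions differ by the factor $\exp\sum_j\Delta_j''(z^j-1)$. The $\ell^1$ norm of Fourier coefficients is submultiplicative, so the one-sample laws are at $\ell^1$ distance at most
$$\exp\Big(2\sum_j|\Delta_j''|\Big)-1\le C\theta/m.$$
Their $m$-fold products are therefore within $C\theta$. Adding the Gaussian term cannot increase this distance, and (6) follows. ∎

## IV. Converse Results: No Privacy Region

Our attacks condition on the entire noise array, which is why its dependence structure does not matter.

Fix one of the costs $\psi$. Call $s\in\mathbb R^m$ *$B$-tame* if $\sum_k\psi(s_k)\le Bam$, and write $\bar s_k=[s_k]$. Let $P_{q,s}$ be the law of the rounded trace $V=X+\bar s$ when $X$ has profile $q$.

**Lemma 2.** Suppose that for all $B\ge1$ and $\eta>0$ there are tests $\mathcal T_p\subset\mathbb Z^m$, depending on $n$ and measurably on $p$, such that for almost every $p\in\mathcal A$,
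$$\limsup_n\ \sup_sP_{p,s}(V\notin\mathcal T_p)\le\eta,\tag{9}$$
$$n\int_{\mathcal R}\sup_sP_{q,s}(V\in\mathcal T_p)\,dq\to0.\tag{10}$$
The suprema are over $B$-tame $s$. Then the users in $\mathcal A$ have no privacy under any noise of $\psi$-level $a_n\to0$.

Lemma 2 is proved in Appendix B.

### A. I.I.D. Model

**Theorem 2.** In the i.i.d. model, fix $\lambda\ge0$ and let $a_n\to0$. Suppose that the quantity (1) tends to zero for almost every $p\in\mathcal A$. Then the users in $\mathcal A$ have no privacy under any noise of $\psi_\lambda$-level $a_n$.

*Proof.* Fix a regular $p$. We have $e^{\lambda|\bar s_k|}\le C\psi_\lambda(s_k)$ whenever $\bar s_k\ne0$. Every tame $s$ therefore satisfies
$$\sum_{k:\bar s_k\ne0}e^{\lambda|\bar s_k|}\le Cam.\tag{11}$$
We form one statistic for each zero of $G_p$.

If $\tau_i<\lambda$, let $T_i=\frac1m\sum_kz_i^{V(k)}$. Under $P_{q,s}$ its mean is exactly $\gamma_iG_q(z_i)$, where
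$$\gamma_i=\frac1m\sum_kz_i^{\bar s_k}=1+O(a).$$
In particular, the noise causes no bias at $q=p$. The summands are independent, and the $k$th is bounded by $C|z_i|^{\bar s_k}/m$. Put $\kappa=\max(\kappa_i,1/2)$. Since $2\kappa\ge1$, (11) gives
$$\frac1m\Big(\sum_k|z_i|^{2\bar s_k}\Big)^{1/2}\le\frac1{\sqrt m}+\frac1m\Big(\sum_{k:\bar s_k\ne0}e^{\lambda|\bar s_k|}\Big)^{\kappa}\le C\delta_i.$$

If $\tau_i>\lambda$, define $T_i$ in the same way, but drop the terms with $V(k)\notin\{0,\dots,d\}$, and put $\gamma_i=1$. The summands are now bounded by $C/m$, the mean is $G_q(z_i)+O(a)$, and $\delta_i=m^{-1/2}+a$.

In both cases, Hoeffding's inequality for the real and imaginary parts gives
$$P_{q,s}\big(|T_i-\gamma_iG_q(z_i)|\ge t\delta_i\big)\le Ce^{-ct^2}\qquad(t\ge0),$$
uniformly over $q$ and tame $s$.

Let $\mathcal T_p$ accept when $|T_i|\le t_0\delta_i$ for every $i$. A large constant $t_0$ gives (9). For large $n$ we have $|\gamma_i|\ge1/2$, so acceptance under $q$ requires a deviation of at least $(\rho(q)/2-t_0)\delta_i$ for some $i$. This has probability at most $Ce^{-c\rho(q)^2}$. By (5), the expression in (10) is at most $CN_n(p)$, and Lemma 2 applies. ∎

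**Corollary 1.** In the i.i.d. model, suppose that $\max_{u,k}E\psi_\lambda(S_u(k))\to0$ for every fixed $\lambda$. If $m/n^{2/d}\to\infty$, then the users in $\mathcal R$ have no privacy.

*Proof.* On $\mathcal A_\lambda=\{p:\max_i\tau_i\le\lambda/2\}$ we have $N_n(p)\le2^dnm^{-d/2}\to0$, so Theorem 2 applies. These sets increase to $\mathcal R$. Let $\lambda$ grow slowly with $n$. ∎

The hypothesis holds if, given some secret parameters, each $S_u(k)$ is Gaussian with absolute mean and variance at most $b_n\to0$. The parameters may be correlated and regenerated in any way. When $m=o(n^{2/d})$, Lemma 1 and (4) give perfect privacy with no noise at all. Such Gaussian noise therefore leaves the threshold unchanged.

### B. Markov Chain Model

For i.i.d. data, a zero on the unit circle is exceptional. For a Markov chain, the characteristic function of a block of samples can have zeros throughout an open set of profiles. The corresponding statistics are bounded, so heavy tails cannot disturb them.

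**Theorem 3.** In either Markov family, let $a_n\to0$, and suppose that the quantity (2) tends to zero for almost every $p\in\mathcal A$. Then the users in $\mathcal A$ have no privacy under any noise of $\psi_*$-level $a_n$. In particular, the users in $\mathcal V$ have no privacy if $m/n^{2/d}\to\infty$, however slowly $a_n$ tends to zero.

For a finite real vector $\xi$, let $H_q(\xi)=E_q\exp(\mathrm i\sum_l\xi_lX(l))$.

**Lemma 3.** For almost every $p\in\mathcal V$ there are vectors $\xi^{(1)},\dots,\xi^{(d)}$ such that $H_p(\xi^{(i)})=0$ for all $i$ and, for $q$ near $p$,
$$\max_i|H_q(\xi^{(i)})|\ge c\|q-p\|.$$

*Proof.* Let $f_j=E(-1)^{X(1)+\dots+X(j)}$, with $f_0=1$. Take $\xi=(\vartheta,\pi,\dots,\pi,-\vartheta)$, with $j$ middle entries. A stationary two-state chain is reversible, so $H_q(\xi)$ is real. For $x,y\in\{0,1\}$,
$$\cos(\vartheta(x-y))=\cos^2(\vartheta/2)+(-1)^{x+y}\sin^2(\vartheta/2).$$
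Hence $H_q(\xi)=f_j\cos^2(\vartheta/2)+f_{j+2}\sin^2(\vartheta/2)$.

Put $g_j=f_{j+2}/f_j$, and call $j$ *usable* if $f_j(p)\ne0$ and $g_j(p)<0$. For usable $j$, choose $\vartheta$ with $\cot^2(\vartheta/2)=-g_j(p)$. Then
$$H_q(\xi)=f_j(q)\sin^2(\vartheta/2)\,\big(g_j(q)-g_j(p)\big).$$
It suffices to show that the gradients $\nabla g_j(p)$, over usable $j$, span $\mathbb R^d$.

We have $f_j=\mu M^j\mathbf 1$, where $\mu$ is the stationary distribution and
$$M=\begin{pmatrix}1-\beta&-\beta\\ \alpha&\alpha-1\end{pmatrix}.$$
This matrix has trace $\alpha-\beta$ and determinant $D$. On $\mathcal V$ its eigenvalues are $\sqrt D\,e^{\pm\mathrm i\phi}$, where $0<\phi<\pi$ and $2\sqrt D\cos\phi=\alpha-\beta$. For given $\beta$ and $\phi$, at most two values of $\alpha$ satisfy this equation. Thus $\phi/\pi$ is irrational for almost every profile in either family. Fix such a $p$.

For a smooth phase $\phi_0\in(-\pi/2,\pi/2)$ determined by $f_1$, we have $f_j=D^{j/2}\cos(j\phi+\phi_0)/\cos\phi_0$. Therefore
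$$g_j=A_1-A_2t_j,\qquad A_1=D\cos2\phi,\quad A_2=D\sin2\phi\ne0,\quad t_j=\tan(j\phi+\phi_0).$$
An index is usable exactly when $t_j$ lies in a certain open half-line. By irrationality, every point of that half-line is a limit of values $t_j$ with $j\to\infty$.

Suppose that some direction is orthogonal to all the usable gradients, and denote derivatives in that direction by dots. For all usable $j$,
$$\dot A_1-\dot A_2t_j-A_2(1+t_j^2)(j\dot\phi+\dot\phi_0)=0.$$
Letting $j\to\infty$ with $t_j$ bounded gives $\dot\phi=0$. The polynomial $\dot A_1-\dot A_2t-A_2\dot\phi_0(1+t^2)$ then has infinitely many roots, so $\dot A_2=0$. This gives $\dot D=0$, that is, $\dot\alpha+\dot\beta=0$. The equation for $\phi$ gives $\dot\alpha-\dot\beta=0$. The direction is therefore zero. ∎

*Proof of Theorem 3.* We may assume that $m\to\infty$, since otherwise $\mathcal A$ is null. Fix $p$. A tame $s$ has at most $4Bam$ nonzero rounded entries.

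We need a concentration bound. Consider an average over $k$ of functions, bounded by one, of windows $X(k),\dots,X(k+\ell)$ of fixed length. The functions may vary with $k$. Two copies of the chain can be coupled so that they have not merged after $i$ steps with probability at most $|D|^i$. The Doob martingale of the sum thus has bounded increments, uniformly for $q$ near $p$. By Azuma's inequality,
$$P_q\big(|\text{average}-\text{mean}|\ge t/\sqrt m\big)\le Ce^{-ct^2}.\tag{12}$$

*First test.* Require the frequencies of the four binary pairs $(V(k),V(k+1))$ to be within $t_0(a+m^{-1/2})$ of the stationary pair probabilities of $p$. The pair frequencies of $V$ and $X$ differ by $O(a)$. By (12), profile $p$ passes with probability at least $1-\eta/2$ when $t_0$ is large.

Under any profile $q$, the sum
$$\sum_{k<m}1\{X(k)=1\}\big(1\{X(k+1)=0\}-\alpha_q\big)$$
is a martingale with increments bounded by one. If the test accepts, this sum equals
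$$(m-1)\big(\mu_p(1)(\alpha_p-\alpha_q)+O(a+m^{-1/2})\big).$$
The analogous statement holds for $\beta$. For a large constant $C_1$, Azuma's inequality therefore bounds the acceptance probability by $2e^{-cm\|q-p\|^2}$ whenever $\|q-p\|\ge C_1(a+m^{-1/2})$.

These profiles contribute $O(m^{-d/2})$ to the integral in (10). The remaining profiles have volume $O((a+m^{-1/2})^d)$. This suffices for $p\notin\mathcal V$.

*Second test.* For $p$ as in Lemma 3, let $T_i$ be the average over all available windows of $\exp(\mathrm i\sum_l\xi_l^{(i)}V(k+l))$. Require also that $|T_i|\le t_0/\sqrt m$ for all $i$.

By stationarity, the mean of $T_i$ is exactly $\gamma_iH_q(\xi^{(i)})$. Here $\gamma_i$ is the same average computed from $\bar s$, so $\gamma_i=1+O(a)$. The mean vanishes at $q=p$, so (12) gives (9) for the combined test when $t_0$ is large.

The remaining profiles lie within $o(1)$ of $p$. By Lemma 3 and (12), each passes with probability at most $Ce^{-cm\|q-p\|^2}$. The whole integral in (10) is now $O(m^{-d/2})$, and Lemma 2 applies. ∎

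## V. Perfect Privacy Analysis: Markov Chain Model

**Theorem 4.** For every $a_n\to0$ there is a blind stationary noise, with finite-dimensional densities and $ES_u(k)^2\le a_n$, that has the following property. In either Markov family and for any $m(n)$, user 1 has perfect privacy at every $p\in\mathcal U\cup\mathcal V$ for which the quantity (2) tends to infinity. In particular, if $na_n^d\to\infty$, every profile in $\mathcal U$ has perfect privacy for arbitrary $m(n)$.

**Intuition behind the Proof of Theorem 4:** On $\mathcal U$, the whole trace has an expansion like (7). Its jumps are finite patterns in time, indexed by closed walks. We add such patterns at secret rates.

A *loop* $\omega$ is a closed walk on $\mathbb Z$ with a specified starting point and steps in $\{-1,0,1\}$. It has *type* $(h,e)$ if it has $h$ zero steps and $e$ upward steps, so its length is $\ell=h+2e\ge1$. Let $\omega(k)$ count its steps $k\to k$ and $k-1\to k$, and put $z^\omega=\prod_kz_k^{\omega(k)}$.

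There are $n_{h,e}=\ell!/(h!\,e!\,e!)$ loops of type $(h,e)$ at each starting point. For $b,x\ge0$, the multinomial theorem gives
$$\sum_{h+2e=\ell}n_{h,e}\,b^hx^e\le(b+2\sqrt x)^\ell.\tag{13}$$

**Lemma 4.** Suppose that $\beta-\alpha>2\sqrt{|D|}$. Put $b=(1-\beta)/(1-\alpha)$ and $x=D/(1-\alpha)^2$, so that $b+2\sqrt{|x|}<1$. Let $|z_k|=1$ for all $k$, with $z_k=1$ outside $\{1,\dots,m\}$. Then
$$E\prod_kz_k^{1-X(k)}=\exp\sum_{h,e}\nu_{h,e}\sum_{\omega\text{ of type }(h,e)}(z^\omega-1),\qquad\nu_{h,e}=-\frac{(-b)^h(-x)^e}{h+2e},$$
and the series converges absolutely.

Lemma 4 is proved in Appendix C.

**Proof of Theorem 4:** Each user draws independent rates $R_{h,e}\sim\mathrm{Uniform}[0,c_0a\ell^{-5}]$. Given these, each loop of type $(h,e)$ receives an independent count $K_\omega\sim\mathrm{Poisson}(R_{h,e}/n_{h,e})$. Set
$$\Omega(k)=\sum_\omega K_\omega\,\omega(k).$$
Let $\Omega'$ be an independent copy with its own rates, and let the $\Gamma(k)$ be independent standard Gaussians. The noise is
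$$S(k)=\Omega'(k)-\Omega(k)+\sqrt{c_0a}\,\Gamma(k).$$

By translation invariance, the sum of $\omega(k)$ over loops of type $(h,e)$ is $n_{h,e}(h+e)$. Also $\omega(k)\le\ell$, and there are at most $\ell$ types of length $\ell$. Given the rates, both the mean and the variance of $\Omega(k)$ are therefore at most $c_0a\sum_\ell\ell^{-2}$. A small absolute constant $c_0$ gives $ES(k)^2\le a$.

For $p\in\mathcal V$, the theorem follows from (4) and Lemma 1. Now let $p\in\mathcal U$. The noise is symmetric, and replacing $X$ by $1-X$ exchanges $\alpha$ and $\beta$. We may therefore assume $\beta>\alpha$, so that Lemma 4 applies near $p$.

Given the rates, the generating function of $(1-X(k)+\Omega(k))_{k\le m}$ is that of Lemma 4 with $\nu_{h,e}$ replaced by $\nu_{h,e}+R_{h,e}/n_{h,e}$. Its law depends on the profile and the rates only through the sums $n_{h,e}\nu_{h,e}+R_{h,e}$. The reported trace is obtained from this vector by a randomization that does not involve the profile. Coupling the uniform rates so that all the sums agree gives
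$$\mathrm{TV}(\mathcal L_p,\mathcal L_q)\le\sum_{h,e}\frac{n_{h,e}\,|\nu_{h,e}(p)-\nu_{h,e}(q)|}{c_0a\,\ell^{-5}}.$$

Choose $b_1>b(p)$ and $x_1>|x(p)|$ with $b_1+2\sqrt{x_1}<1$. For $q$ near $p$, the mean value theorem gives $|\nu_{h,e}(p)-\nu_{h,e}(q)|\le Cb_1^hx_1^e\|p-q\|$. By (13),
$$\mathrm{TV}(\mathcal L_p,\mathcal L_q)\le\frac{C\|p-q\|}a\sum_\ell\ell^5(b_1+2\sqrt{x_1})^\ell\le\frac{C\|p-q\|}a,$$
uniformly in $m$. Together with (4), this bounds the distance by $C\|p-q\|/(a+m^{-1/2})$. Lemma 1 completes the proof. ∎

**Example 1.** In the chain of [1, Example 1], $\beta=1$ and $D=\alpha$. Thus $\mathcal U=(0,3-2\sqrt2)$ and $\mathcal V=(3-2\sqrt2,1)$.

Let $m/n^2\to\infty$. Below $3-2\sqrt2$, noise of power $a_n$ can give perfect privacy if $na_n\to\infty$, and it leaves no privacy if $na_n\to0$. Above $3-2\sqrt2$, the users have no privacy under any additive noise of vanishing level.

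The zeros of this trace form a hard-core model with fugacity $x=\alpha/(1-\alpha)^2$. The transition is at $x=1/4$, which is Shearer's threshold for the path.

## VI. Discussion

### A. Regenerating the Secret Parameters

The converses allow every regeneration schedule, while both constructions draw their secrets once. Wherever our bounds match, regeneration cannot improve the threshold of additive noise. Neither can knowledge of the profiles or correlation between users' noises. Continuity of the noise is not itself an obstacle, since both constructions have densities.

### B. Comparison with the Symmetric Channel

The channel of [1] lies outside our class, because its error $Z-X$ depends on $X$. With $\lambda=0$, Theorem 1 shows that additive noise gives perfect privacy for arbitrary $m$, at almost every profile, once $na_n^{r-1}\to\infty$. This contains the region stated for that channel in [1, Theorems 1 and 2].

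We do not use the second of those theorems, which needs a restriction on $m$ when $r\ge3$. The channel moves each profile along the line through the uniform distribution. These lines are almost surely distinct, so sufficiently long traces identify their owners.

### C. Remaining Cases

We do not treat the critical window $N_n(p)\asymp1$, noise levels that do not vanish, or Markov chains with more than two states. For positively correlated chains with $(\alpha-\beta)^2\le-4D$, Theorem 3 holds, but we have no matching construction.

## VII. Conclusions

The protection available from vanishing additive noise depends on the individual profile. For i.i.d. data, it is fixed by comparing the zeros of the generating polynomial with the permitted tail of the noise. For almost every negatively correlated two-state chain, noise of vanishing power can either protect traces of every length or do no better than anonymization alone. The parabola $(\alpha-\beta)^2=4(\alpha+\beta-1)$ separates the two cases.

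## Appendix A: Proof of Lemma 1

Fix an integer $K$ and take $\varepsilon=K^{-2}$. The number of other users whose trace laws are within $\varepsilon$ of $\mathcal L_p$ is binomial with diverging mean. With probability tending to one, there is therefore a set $J\ni1$ of $K$ users whose laws are all this close. Condition on such profiles, and let $\mathcal M$ be the unordered collection $\{Z_u:u\in J\}$. Then $X_1(k)\to\mathcal M\to\mathbf Y$ is a Markov chain.

Fix $k$ and a symbol $x$. Let $\chi_u=1\{[Z_u(k)]=x\}$ and $\mu=E\chi_1$. Let $g$ be the sign of
$$P(X_1(k)=x\mid\mathcal M)-P(X_1(k)=x),$$
which is a symmetric function of the $K$ traces. By (3),
$$E\big|P(X_1(k)=x\mid\mathcal M)-P(X_1(k)=x)\big|\le8a+E[(\chi_1-\mu)g].$$

Replacing the joint law of the traces by $\mathcal L_p^{\otimes K}$ changes the last expectation by at most $2K\varepsilon$. Under that law, symmetry and the Cauchy–Schwarz inequality give
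$$E[(\chi_1-\mu)g]=E\Big[\Big(\frac1K\sum_{u\in J}\chi_u-\mu\Big)g\Big]\le K^{-1/2}.$$

The expected difference between posterior and prior is thus at most $8a+2/K+K^{-1/2}$, for every $k$ and $x$. Entropy is bounded and uniformly continuous on the simplex. Letting $n\to\infty$ and then $K\to\infty$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Fix $\eta\in(0,1)$ and take $B=1/\eta$. By Markov's inequality, each $S_u$ is tame with probability at least $1-\eta$.

Let $\mathcal A_n$ consist of those $p\in\mathcal A$ for which the supremum in (9) is at most $2\eta$ and the expression in (10) is at most $\eta$. Then $P(P_1\in\mathcal A\setminus\mathcal A_n)\to0$.

The adversary joins each user $u$ with $P_u\in\mathcal A_n$ to every rounded trace in $\mathcal T_{P_u}$. It discards the traces joined to more than one user. It then assigns to each user any remaining trace joined to that user.

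Call a trace *misleading* if it is joined to someone other than its owner. Given the profiles and all the noise, the rounded trace of user $v$ has law $P_{P_v,S_v}$. The probability that it is misleading is therefore at most
$$\eta+\sum_{u\ne v}E\Big[1\{P_u\in\mathcal A_n\}\sup_sP_{P_v,s}(V\in\mathcal T_{P_u})\Big]\le(1+f_{\max})\eta,$$
where we used the independence of $P_u$ and $P_v$.

A user with profile in $\mathcal A_n$ receives the correct trace unless one of the following occurs:

1. The user's own trace fails the test, which has probability at most $3\eta$.
2. The user's own trace is misleading.
3. Another user's trace is joined to this user alone, and is therefore misleading.

Each misleading trace accounts for at most two users. The expected fraction of users who have a profile in $\mathcal A$ and do not receive their own trace is thus at most $(5+2f_{\max})\eta+o(1)$.

Estimating $X_u(k)$ by the $k$th entry of the assigned rounded trace adds at most $4a$ to the error, by (3). Letting $\eta$ decrease slowly with $n$ completes the proof. ∎

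## Appendix C: Proof of Lemma 4

Extend the chain to all integer times, and let $F(z)=E\prod_kz_k^{1-X(k)}$. Define
$$y_k=E\Big[1\{X(k)=1\}\prod_{l<k}z_l^{1-X(l)}\Big],$$
and define $y_k'$ in the same way with $X(k)=0$. Then
$$y_{k+1}=(1-\alpha)y_k+\beta z_ky_k',\qquad y_{k+1}'=\alpha y_k+(1-\beta)z_ky_k'.$$
Eliminating $y'$ gives
$$y_{k+1}=\big(1-\alpha+(1-\beta)z_k\big)y_k+Dz_ky_{k-1}.\tag{14}$$
We have $y_0=y_1=P(X(1)=1)$ and $y_k\to P(X(1)=1)F(z)$ as $k\to\infty$. Where $z_k=1$, the characteristic roots of (14) are $1$ and $-D$, and $|D|<1$.

Choose $\sigma\in\mathbb C$ with $\sigma^2=-x$. Let $A_T(z)$ be the tridiagonal matrix indexed by $\{-T,\dots,T\}$ with entries
$$A_{k,k}=-bz_k,\qquad A_{k-1,k}=\sigma z_k,\qquad A_{k,k-1}=\sigma.$$
Let $\Lambda_k$ be the principal minor of $I-A_T(z)$ on $\{-T,\dots,k\}$. Expanding along the last row gives
$$\Lambda_k=(1+bz_k)\Lambda_{k-1}+xz_k\Lambda_{k-2}.$$
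Hence $\tilde y_{k+1}=(1-\alpha)^{k+T+1}\Lambda_k$ solves (14), with $\tilde y_{-T-1}=0$ and $\tilde y_{-T}=1$.

As $T\to\infty$, both $\tilde y_0$ and $\tilde y_1$ tend to $1/(1+D)$. The value $\tilde y_{T+1}$ is a linear function of these two, with coefficients that converge. Comparison with $y$ gives $\tilde y_{T+1}\to F(z)/(1+D)$. Dividing by the same limit at $z\equiv1$, we obtain
$$F(z)=\lim_{T\to\infty}\frac{\det(I-A_T(z))}{\det(I-A_T(1))}.$$

The absolute row sums of $A_T(z)$ are at most $b+2\sqrt{|x|}<1$. Therefore
$$\det(I-A_T(z))=\exp\Big(-\sum_{\ell\ge1}\frac{\operatorname{tr}A_T(z)^\ell}{\ell}\Big)=\exp\sum_{\omega\subset[-T,T]}\nu_{h,e}\,z^\omega,$$
where $(h,e)$ is the type of $\omega$.

A loop of length $\ell$ with $z^\omega\ne1$ starts at one of at most $m+2\ell$ points. By (13), the sum of $|\nu_{h,e}(z^\omega-1)|$ over all loops is finite. We may thus let $T\to\infty$ in the ratio, which proves the lemma. ∎
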